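# Exact Power Limits for Joint Independence Tests in the High-Privacy Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Testing whether $d$ random vectors are jointly independent often involves confidential records. Liu, Chen, Zhang and Xu (2025) showed that a differentially private permutation test based on the $d$-variable Hilbert–Schmidt independence criterion (dHSIC) attains the minimax rate in the dHSIC metric. We determine how far this test can be improved when $d$ and the error levels are fixed and $n^{-1}\ll\xi\ll n^{-1/2}$, where $\xi=\epsilon+\log(1/(1-\delta))$. We bound the power of every valid private test by an explicit function of the total variation distance to independence. One nonparametric test attains this bound asymptotically, uniformly over each class of alternatives whose marginals and normalized dependence directions are relatively compact in total variation. If $\sqrt n\,\xi\not\to0$, no test is asymptotically most powerful on all such classes. We also obtain exact minimax constants. In the dHSIC metric, for a class of normalized kernels that includes the Gaussian and Laplacian kernels, the constant is $\max\{6,d^2-d+2\}^{1/2}$. In the $L_2$ metric, with bounded joint and marginal densities and Sobolev smoothness above half the dimension, it is the best constant in a Nash inequality.

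## 1 Introduction

Joint independence is a basic assumption in causal modeling and independent component analysis, and pairwise comparisons do not suffice to check it. Pfister et al. (2018) test it through dHSIC, a kernel distance between a joint distribution and the product of its marginals. When the observations describe individuals, the decision may also have to be differentially private (DP).

Kim and Schrab (2026) developed private permutation tests for two samples and for two-variable independence. Liu et al. (2025) extended the method to $d$ vectors under the name dpdHSIC. In the high-privacy regime, they proved that its separation in the dHSIC metric has the optimal order $(n\xi)^{-1}$. For $s$-smooth alternatives on $\mathbb R^p$, they gave the $L_2$ upper bound $(n\xi)^{-2s/(2s+p)}$. Kim and Schrab (2026, Theorem 10) have since shown that this order is optimal in the two-sample problem when $s\ge p/2$. Kim (2026) and Lee et al. (2026) obtained private rates in the $L_1$ and Wasserstein metrics. These results concern the worst alternative and leave the leading constant open.

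Finer results are available for more structured hypotheses. Awan and Slavković (2018) found uniformly most powerful private tests for binomial data. Awan and Vadhan (2023) extended their theory and showed that a uniformly most powerful unbiased private test need not exist even for two proportions. Canonne et al. (2019) treated simple hypotheses up to constant factors, and Chen et al. (2026) gave near-optimal tests for simple and monotone likelihood ratio hypotheses. For nonparametric alternatives, classical theory suggests that no test can be best: without privacy, a test has appreciable local power in only finitely many orthogonal directions (Janssen, 2000).

In this paper, we show that this obstacle disappears under strong privacy, and we use the resulting test to find exact constants. Throughout, $d$ and the error levels are fixed and $n\xi\to\infty$. Our contributions are the following.

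- **A Most Powerful Test and Its Threshold.** If $\sqrt n\,\xi\to0$, one private test asymptotically matches the best valid private test designed for the true alternative. This holds uniformly over every class satisfying the compactness condition of Definition 4.1. If $\sqrt n\,\xi\not\to0$, no test has this property.

- **Exact Minimax Constants.** If $\sqrt n\,\xi\to0$, we determine the minimax separation up to a factor $1+o(1)$. We do so in the dHSIC metric for kernels satisfying Assumption K, and in the $L_2$ metric for $s>p/2$ and bounded joint and marginal densities.

- **Efficiency of dpdHSIC.** In the same regime with $\delta=0$, our test asymptotically matches or exceeds the power of dpdHSIC on every class of Definition 4.1 while using only 31% of the observations. For $d\ge3$, 25% suffice.

Section 2 bounds the power of all private tests. Section 3 constructs the test, and Section 4 proves its optimality. Section 5 discusses limitations. The proofs are collected in the Appendix.

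*Notations.* We write $\mu f=\int f\,d\mu$ and $\operatorname{osc}(f)=\sup f-\inf f$. For a finite signed measure or an integrable function on $\mathbb R^p$, put
$$\|\mu\|_{\rm TV}=\sup_A|\mu(A)|=\max\{\mu^+(\mathbb R^p),\mu^-(\mathbb R^p)\}.$$
If $\mu$ has total mass zero, then $|\mu f|\le\|\mu\|_{\rm TV}\operatorname{osc}(f)$. The marginals of $P$ are $P^1,\dots,P^d$, and $P^{-j}=\otimes_{l\ne j}P^l$. We write $a_n\sim b_n$ if $a_n/b_n\to1$.

## 2 Joint Independence Tests under Privacy

### 2.1 The Testing Problem

We observe $n$ independent copies of $(X^1,\dots,X^d)\sim P$ on $\mathbb R^p=\mathbb R^{p_1}\times\dots\times\mathbb R^{p_d}$, where $d\ge2$. Their empirical distribution is $\widehat P$. The null class $\mathcal P_0$ consists of all product distributions. Define
$$\Pi P=\otimes_{j=1}^dP^j,\qquad \Gamma(P)=P-\Pi P,\qquad \tau(P)=\inf_{Q\in\mathcal P_0}\|P-Q\|_{\rm TV}.$$

We identify a test with its rejection probability $\phi$ given the data. For $\epsilon>0$ and $\delta\in[0,1)$, it is $(\epsilon,\delta)$-DP if
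$$\phi(\mathcal X')\le e^\epsilon\phi(\mathcal X)+\delta,\qquad 1-\phi(\mathcal X')\le e^\epsilon\{1-\phi(\mathcal X)\}+\delta$$
whenever the datasets differ in one record. Let $\Phi_{\alpha,\epsilon,\delta}$ be the set of such tests with level $\alpha\in(0,1)$ over $\mathcal P_0$. The *power envelope* is
$$\pi_n(P)=\sup_{\phi\in\Phi_{\alpha,\epsilon,\delta}}\mathbb E_P\phi .$$
The privacy parameters may depend on $n$. By the *high-privacy regime* we mean
$$n\xi\to\infty\quad\text{and}\quad\sqrt n\,\xi\to0,\qquad\text{where }\xi=\epsilon+\log\frac1{1-\delta}.\tag{H}$$

**Assumption K.** Each $k^j$ is a continuous, nonnegative, translation invariant kernel on $\mathbb R^{p_j}$. It equals one on the diagonal, tends to zero as its arguments separate, and has a spectral measure with full support.

The Gaussian and Laplacian kernels qualify, and we impose this assumption throughout. Let $\mathcal H$ be the reproducing kernel Hilbert space of $\mathbf k=\otimes_jk^j$. Its elements are continuous, vanish at infinity, and satisfy $\|f\|_\infty\le\|f\|_{\mathcal H}$. Put
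$$\|\mu\|_{\mathbf k}=\sup_{\|f\|_{\mathcal H}\le1}\mu f,\qquad D(P)=\|\Gamma(P)\|_{\mathbf k}.$$
Then $D(P)$ is dHSIC in the form used by Liu et al. (2025). Since $\|\mu\|_{\mathbf k}^2$ is the integral of $|\widehat\mu|^2$ against the spectral measure, it vanishes only for $\mu=0$.

### 2.2 A Bound on the Power of Every Private Test

Set $\theta=\delta/(e^\epsilon-1)$. Let $F$ be the symmetric distribution function with
$$F(x)=\{(\tfrac12+\theta)e^{\epsilon x}-\theta\}_+\qquad\text{for }x\le0 .$$
This is the truncated Laplace law of Geng et al. (2020). For $\delta=0$ it is the Laplace law with scale $1/\epsilon$. For $t\ge0$ and $u\in[0,1]$, define
$$G_t(u)=F\{F^{-1}(u)+t\},$$
where $F^{-1}(0)$ and $F^{-1}(1)$ are the endpoints of the support.

**Theorem 2.1 (Power Bound).** *For all $n,\alpha,\epsilon,\delta$ and $P$,*
$$\pi_n(P)\le G_{n\tau(P)}(\alpha)+\xi\big\{1+\sqrt{n\tau(P)}\big\}.$$

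The remainder is at most $2\sqrt n\,\xi$, so it vanishes uniformly under (H). The proof combines the coupling method of Acharya et al. (2018) with a variant of the Lipschitz description of private tests in Awan and Vadhan (2023, Corollary 4.3). Our main task is to attain the bound without knowing the marginals or the form of the dependence.

For a type II error level $\beta\in(0,1-\alpha)$, let $\ell$ solve $G_\ell(\alpha)=1-\beta$. If $\alpha,\beta\le1/2$, then
$$\ell=\frac1\epsilon\log\frac{(1/2+\theta)^2}{(\alpha+\theta)(\beta+\theta)},$$
which equals $\epsilon^{-1}\log\{1/(4\alpha\beta)\}$ when $\delta=0$.

## 3 Self-Normalized Private dHSIC

### 3.1 The Statistic and Its Sensitivity

The plug-in value $\tau(\widehat P)$ is useless for continuous data, because it is the same for all samples without ties. We modify dHSIC instead. For $f\in\mathcal H$, let
$$f_{j,P}(x^j)=\int f\,dP^{-j},\qquad I_Pf(x)=f(x)-\sum_{j=1}^df_{j,P}(x^j).$$
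Along $P_u=(1-u)P+uP'$, the product rule gives
$$\frac{d}{du}\Gamma(P_u)f=(P'-P)(I_{P_u}f).\tag{3.1}$$
Thus $I_Pf$ is the influence function of $\Gamma(P)f$, up to a constant. Its oscillation is a form of the gross-error sensitivity of Hampel (1974). The connection between robustness and privacy goes back to Dwork and Lei (2009).

Ordinary dHSIC normalizes $f$ by $\|f\|_{\mathcal H}$, which controls sampling error. We normalize mainly by the sensitivity of $f$. For $\lambda\ge1$ and $\kappa=4d^2\lambda$, define
$$S_\lambda(P)=\sup_{f\in\mathcal H\setminus\{0\}}\frac{\Gamma(P)f}{\operatorname{osc}(I_Pf)+\|f\|_{\mathcal H}/\lambda},\qquad T_\lambda(P)=\frac{\log\{1+\kappa S_\lambda(P)\}}{\kappa}.\tag{3.2}$$
The logarithm compensates for the dependence of the denominator on $P$.

**Proposition 3.1 (Sensitivity and Sampling Error).** *For all $P$ and $P'$,*
$$|T_\lambda(P)-T_\lambda(P')|\le\|P-P'\|_{\rm TV},\qquad \mathbb E_P|T_\lambda(\widehat P)-T_\lambda(P)|\le\frac{(d+2)\lambda}{\sqrt n}.$$
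*In particular, $nT_\lambda(\widehat P)$ has global sensitivity at most one.*

### 3.2 The Private Test

> **Algorithm 1: The test $\phi^\star$**
>
> **Input:** data, level $\alpha$, privacy parameters $(\epsilon,\delta)$, kernels $k^j$.
>
> 1. Set $\lambda=\max\big[1,\min\{n\xi,(\sqrt n\,\xi)^{-1}\}^{1/2}\big]$ and $\gamma=(d+2)\lambda\sqrt n\,\xi$.
> 2. If $\gamma\ge\alpha$, reject with probability $\alpha$ and stop.
> 3. Draw $Z\sim F$, and reject if $nT_\lambda(\widehat P)+Z>F^{-1}(1-\alpha+\gamma)$.

Under (H), we have $\lambda\to\infty$, $\gamma\to0$ and $\lambda/(n\xi)\to0$.

**Theorem 3.1 (Properties of $\phi^\star$).**

*(i) (Privacy) The test is $(\epsilon,\delta)$-DP.*

*(ii) (Validity) It has level $\alpha$ over $\mathcal P_0$ for every $n$.*

*(iii) (Power) Under (H) with fixed $\alpha$, and even if the kernels vary with $n$,*
$$\sup_P\big|\mathbb E_P\phi^\star-G_{nS_\lambda(P)}(\alpha)\big|\to0.$$

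Comparing (iii) with Theorem 2.1 reduces the optimality of $\phi^\star$ to a deterministic comparison of $S_\lambda$ with $\tau$.

## 4 Uniform Power and Exact Minimax Constants

### 4.1 Asymptotically Uniformly Most Powerful Tests

At any given sample size, every test misses some rapidly oscillating alternatives. Some compactness is therefore needed in a uniform statement.

**Definition 4.1.** A class $\mathcal C$ of distributions outside $\mathcal P_0$ is *regular* if both
$$\{\Pi P:P\in\mathcal C\}\qquad\text{and}\qquad\{\Gamma(P)/\|\Gamma(P)\|_{\rm TV}:P\in\mathcal C\}$$
are relatively compact in total variation. A sequence $\phi_n\in\Phi_{\alpha,\epsilon,\delta}$ is *asymptotically uniformly most powerful* (AUMP) if $\sup_{P\in\mathcal C}\{\pi_n(P)-\mathbb E_P\phi_n\}\to0$ for every regular $\mathcal C$.

Regular classes may approach the null, so the definition covers local alternatives. The following classes, and their finite unions, are regular:

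- the *segment* $\{wP+(1-w)\Pi P:0<w\le1\}$ of an arbitrary $P\notin\mathcal P_0$;
- all dependent distributions on a given finite product set;
- all dependent Gaussian laws whose means lie in a given ball and whose covariance eigenvalues lie in a given compact subinterval of $(0,\infty)$.

In the first example both sets are singletons, and in the second they are bounded and finite dimensional. In the third, the parametrization is an injective $C^1$ immersion into $L_1$, so its normalized secants are relatively compact.

**Theorem 4.1 (Existence of an AUMP Test).** *Fix $\alpha\in(0,1)$ and kernels satisfying Assumption K.*

*(i) Under (H), the test $\phi^\star$ is AUMP. Uniformly over each regular class, both $\mathbb E_P\phi^\star$ and $\pi_n(P)$ equal $G_{n\tau(P)}(\alpha)+o(1)$.*

*(ii) Suppose that $\limsup\sqrt n\,\xi>0$. For every $\eta>0$ and every sequence of level-$\alpha$ tests $\phi_n$, private or not, there is a segment $\mathcal C$ with*
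$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal C}\{\pi_n(P)-\mathbb E_P\phi_n\}\ge1-\alpha-\eta.$$

*Hence, provided $n\xi\to\infty$, an AUMP test exists if and only if $\sqrt n\,\xi\to0$.*

Two features deserve comment. First, the test does not depend on $\mathcal C$, and its limiting power does not depend on the kernels. The reason is a duality: near the null, $S_\lambda$ recovers the total variation distance to the nonconvex set $\mathcal P_0$ to first order.

Second, the transition is abrupt. Below the threshold, ignorance of the alternative costs no power in the limit. At or above it, the cost can be arbitrarily close to $1-\alpha$. Part (ii) uses an orthogonality argument of the kind in Janssen (2000).

### 4.2 Exact Separation in the dHSIC Metric

The minimum separation of a test is the infimum of those $\rho$ for which its type II error is at most $\beta$ whenever $D(P)\ge\rho$. Let $\rho^*_{\rm dHSIC}$ be the infimum of this quantity over $\Phi_{\alpha,\epsilon,\delta}$, and put
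$$c_d=\max\{6,\ d^2-d+2\}^{1/2}.$$

**Theorem 4.2 (Minimax Constant in dHSIC).** *Fix $\alpha,\beta>0$ with $\alpha+\beta<1$, and kernels satisfying Assumption K. Under (H),*
$$\rho^*_{\rm dHSIC}\sim\frac{c_d\,\ell}{n},$$
*and the minimum separation of $\phi^\star$ has the same asymptotic value.*

We now compare with dpdHSIC. That test adds independent Laplace variables of scale $4d/(n\xi)$ to $D(\widehat P)$ and to $B$ permuted versions, obtaining $M_0,\dots,M_B$. It rejects when $1+\#\{i\ge1:M_i\ge M_0\}\le\alpha(B+1)$.

**Proposition 4.1 (Power of dpdHSIC).** *Let $\delta=0$. For all $n,B,P$ and kernels satisfying Assumption K,*
$$\mathbb E_P\phi_{\rm dpdHSIC}\le G_{nD(P)/(4d)}(\alpha)+\sqrt n\,\epsilon,\qquad D(P)\le c_d\,\tau(P).$$
*For fixed kernels and each $\eta>0$, there is a segment on which $D(P)\le\eta\,\tau(P)$.*

Under (H) with $\delta=0$, the minimum separation of dpdHSIC is therefore at least $\{4d-o(1)\}\ell/n$. The loss is not confined to the worst case. By Theorem 4.1, running $\phi^\star$ on only $\lceil c_dn/(4d)\rceil$ observations gives at least the power of dpdHSIC, up to $o(1)$, uniformly over every regular class. The fraction $c_d/(4d)$ is $\sqrt6/8<0.31$ for $d=2$ and is below $1/4$ for $d\ge3$. On a suitable segment, any prescribed positive fraction is enough.

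### 4.3 Exact Separation in the $L_2$ Metric

Write $|g|_s^2=(2\pi)^{-p}\int\|w\|^{2s}|\widehat g(w)|^2\,dw$. For a distribution with density $p_X$, put $\psi=p_X-\prod_jp_{X^j}$. We consider the alternatives with
$$\|\psi\|_2\ge\rho,\qquad|\psi|_s\le R,\qquad\max\Big\{\|p_X\|_\infty,\ \Big\|\prod_jp_{X^j}\Big\|_\infty,\ \max_j\|p_{X^j}\|_\infty\Big\}\le M.$$
This is the class of Liu et al. (2025) with an additional bound on each marginal, so our lower bound also applies to their class. Let $\rho^*_{L_2}$ be the corresponding minimax separation.

Let $C_{s,p}$ be the smallest constant such that all real $g\in L_1\cap L_2$ satisfy
$$\|g\|_2\le C_{s,p}\,\|g\|_{\rm TV}^{2s/(2s+p)}\,|g|_s^{p/(2s+p)}.\tag{4.1}$$
This is the inequality of Nash (1958) at order $s$, with the equivalent norm $\|\cdot\|_{\rm TV}$ in place of $\|\cdot\|_1$. The constant is finite because splitting the Fourier integral at any radius $r$ gives $\|g\|_2^2\le Cr^p\|g\|_1^2+r^{-2s}|g|_s^2$.

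**Theorem 4.3 (Minimax Constant in $L_2$).** *Fix $s>p/2$, $R,M>0$, and $\alpha,\beta>0$ with $\alpha+\beta<1$. Under (H),*
$$\rho^*_{L_2}\sim C_{s,p}\,R^{p/(2s+p)}\Big(\frac{\ell}{n}\Big)^{2s/(2s+p)}.$$
*This value is attained asymptotically by $\phi^\star$ with $\mathbf k(x,x')=\exp\{-\|x-x'\|^2/(2\sigma^2)\}$ and $\sigma=\{\ell/(nR)\}^{2/(2s+p)}$.*

The limit depends neither on $M$ nor on how the $p$ coordinates are divided among the $d$ vectors. The hardest alternatives add one shrinking copy of a near-extremal function for (4.1) to a product density. A classical analogue is Lepski and Tsybakov (2000), where an extremal problem gives the exact constant for non-private testing in the supremum norm.

## 5 Conclusion and Discussion

Under (H), the best possible power against regular alternatives is determined by their total variation distance to independence, and a single test attains it. With suitable kernels, the same construction attains the exact minimax constants in the dHSIC and $L_2$ metrics.

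The optimality statements are asymptotic, and the calibration of Algorithm 1 can be very conservative at moderate sample sizes. The statistic (3.2) is the value of an infinite-dimensional convex program, and we give no efficient algorithm for it. We also have no closed form for $C_{s,p}$. The exact constants when $\xi\asymp n^{-1/2}$, and the $L_2$ constant when $s\le p/2$, are not determined here.

## Appendix A: Technical Proofs

### A.1 Proof for Theorem 2.1

**Lemma A.1.**

*(i) $G_t(u)$ is nondecreasing in $t$ and $u$, concave in $u$, and $\xi$-Lipschitz in $t$.*

*(ii) If a statistic $W$ has sensitivity at most one, the test $F(W)$ is $(\epsilon,\delta)$-DP.*

*(iii) If $\phi$ is $(\epsilon,\delta)$-DP and $\mathcal X,\mathcal X'$ differ in $K$ records, then $\phi(\mathcal X')\le G_{K+1}(\phi(\mathcal X))$.*

*(iv) If $\xi\le1$, then $e^{\alpha\xi t/2}\{1-G_t(\alpha)\}$ is nonincreasing in $t$.*

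*Proof.* On the support of $F$,
$$F'(x)=\epsilon(\tfrac12+\theta)e^{-\epsilon|x|}=\epsilon\big[\min\{F(x),1-F(x)\}+\theta\big].\tag{A.1}$$
Hence $F'\le\epsilon/2+\delta\le\xi$. Also $\partial_uG_t(u)=F'(x+t)/F'(x)$ at $x=F^{-1}(u)$, and this ratio is nonincreasing in $x$. This proves (i).

The privacy constraints say exactly that $\phi+\theta$ and $1-\phi+\theta$ change by a factor of at most $e^\epsilon$ between neighboring datasets. By (A.1), both $\log(F+\theta)$ and $\log(1-F+\theta)$ are $\epsilon$-Lipschitz. This proves (ii).

For (iii), if $\theta=0$ and $\phi$ takes the value zero or one, then $\phi$ is constant and the claim is trivial. Otherwise we use
$$F^{-1}(u)=-F^{-1}(1-u)=\epsilon^{-1}\log\frac{u+\theta}{1/2+\theta}\qquad(u\le1/2).$$
If the two values of $\phi$ lie on the same side of $1/2$, their images under $F^{-1}$ differ by at most $K$. The only other nontrivial case is $\phi(\mathcal X)<1/2<\phi(\mathcal X')$. Join the datasets by a path of neighbors $\mathcal X_0,\dots,\mathcal X_K$, and choose $i$ with $\phi(\mathcal X_i)\le1/2\le\phi(\mathcal X_{i+1})$. Then $-F^{-1}(\phi(\mathcal X))\le i+1$ and $F^{-1}(\phi(\mathcal X'))\le K-i$. Adding these proves (iii).

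If $\xi\le1$, then $\epsilon\theta\ge\delta/2\ge(\xi-\epsilon)/4$. Thus (A.1) gives $F'\ge(\xi/2)\min(F,1-F)$. Since $G_t(\alpha)\ge\alpha$, we get $\partial_tG_t(\alpha)\ge(\alpha\xi/2)\{1-G_t(\alpha)\}$ almost everywhere, which proves (iv). ∎

To prove the theorem, take $Q\in\mathcal P_0$ and put $t=n\|P-Q\|_{\rm TV}$. Couple $\mathcal X\sim Q^{\otimes n}$ and $\mathcal X'\sim P^{\otimes n}$ by independent maximal couplings of the records. The number $K$ of disagreements is binomial, with mean $t$ and variance at most $t$. For $\phi\in\Phi_{\alpha,\epsilon,\delta}$, Lemma A.1 and Jensen's inequality give
$$\mathbb E_P\phi\le\mathbb E\,G_t(\phi(\mathcal X))+\xi\,\mathbb E(K+1-t)_+\le G_t(\alpha)+\xi(1+\sqrt t).$$
Now take the infimum over $Q$. ∎

### A.2 Proof for Proposition 3.1

Put
$$\Delta=\|P'-P\|_{\rm TV},\qquad\Delta_1=\|\Gamma(P')-\Gamma(P)\|_{\mathbf k},\qquad\Delta_2=\sum_j\|P'^j-P^j\|_{k^j}\le2d\Delta.$$
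The value $f_{j,P}(x^j)$ is the inner product of $f$ with the tensor product of $k^j(x^j,\cdot)$ and the mean embeddings of the other marginals. Every factor has norm at most one. Telescoping the tensor products gives
$$\operatorname{osc}(I_{P'}f-I_Pf)\le2d\Delta_2\|f\|_{\mathcal H},\qquad\Delta_1\le\|P'-P\|_{\mathbf k}+\Delta_2.\tag{A.2}$$

Fix $f\ne0$, and let $N_u=\operatorname{osc}(I_{P_u}f)+\|f\|_{\mathcal H}/\lambda$ along $P_u=(1-u)P+uP'$. By (A.2), $N_u$ is Lipschitz in $u$, and almost everywhere
$$|N_u'|\le2d\Delta_2\lambda N_u=\kappa\frac{\Delta_2}{2d}N_u\le\kappa\Delta N_u.$$
By (3.1), the derivative of $\Gamma(P_u)f$ is at most $\Delta N_u$ in absolute value. The ratio $r_u=\Gamma(P_u)f/N_u$ therefore satisfies $|r_u'|\le\Delta(1+\kappa|r_u|)$.

The function $\Lambda(r)=\operatorname{sign}(r)\kappa^{-1}\log(1+\kappa|r|)$ has derivative $(1+\kappa|r|)^{-1}$. Hence $|\Lambda(r_1)-\Lambda(r_0)|\le\Delta$. Since $T_\lambda$ is the supremum over $f$ of the transformed ratios, the first claim follows.

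For the second claim, keep $N_u$ and replace the numerator by $(1-u)\Gamma(P)f+u\Gamma(P')f$. Its derivative is at most $\lambda\Delta_1N_u$ in absolute value. The same argument gives
$$|T_\lambda(P')-T_\lambda(P)|\le\lambda\Delta_1+\frac{\Delta_2}{2d}.$$
This also shows that $T_\lambda(\widehat P)$ is continuous in the data. Now take $P'=\widehat P$. An empirical mean of unit vectors in a Hilbert space has mean squared error at most $1/n$, so
$$\mathbb E\Delta_2\le d/\sqrt n,\qquad\mathbb E\Delta_1\le(d+1)/\sqrt n.\tag{A.3}$$
Since $\lambda\ge1$, the claim follows. ∎

### A.3 Proof for Theorem 3.1

If $\gamma\ge\alpha$, parts (i) and (ii) are trivial. Otherwise $\phi^\star=G_{nT_\lambda(\widehat P)}(\alpha-\gamma)$. This test is private by Proposition 3.1 and Lemma A.1(ii). Proposition 3.1 and Lemma A.1(i) also give
$$|\mathbb E_P\phi^\star-G_{nT_\lambda(P)}(\alpha-\gamma)|\le\gamma.$$
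Since $T_\lambda$ vanishes on $\mathcal P_0$, part (ii) follows.

By concavity, $G_t(\alpha-\gamma)\ge(1-\gamma/\alpha)G_t(\alpha)$. The power is therefore within $2\gamma/\alpha$ of $G_{nT}(\alpha)$, where $T=T_\lambda(P)$. It remains to replace $T$ by $S=S_\lambda(P)$. We have $0\le S-T\le\kappa S^2/2$.

Fix $C>0$. If $n\xi S\le C$, then
$$0\le G_{nS}(\alpha)-G_{nT}(\alpha)\le\frac{\kappa C^2}{2n\xi}\to0.$$
If $n\xi S>C$, monotonicity gives $n\xi T\ge C-o(1)$. The difference is then at most $e^{-\alpha C/2}+o(1)$, by Lemma A.1(iv). Neither bound depends on $P$ or the kernels. Letting $C\to\infty$ proves (iii). ∎

The minimax proofs use the following consequence.

**Lemma A.2.** *Assume (H), and fix $\alpha,\beta$ and $\eta\in(0,1)$. For all large $n$, the following hold for every $P$.*

*(a) If $n\tau(P)\le(1-\eta)\ell$, then $\pi_n(P)<1-\beta$.*

*(b) If $nS_\lambda(P)\ge(1+\eta)\ell$, then $\mathbb E_P\phi^\star>1-\beta$.*

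*Proof.* Lemma A.1(i) gives $\xi\ell\ge1-\alpha-\beta$. With $b=\alpha\eta(1-\alpha-\beta)/2$, Lemma A.1(iv) yields
$$1-G_{(1-\eta)\ell}(\alpha)\ge\beta e^{b},\qquad1-G_{(1+\eta)\ell}(\alpha)\le\beta e^{-b}.$$
Apply Theorems 2.1 and 3.1(iii). ∎

Lemma A.1(iv) also gives $\xi\ell\le(2/\alpha)\log(1/\beta)$. Thus $\ell/n\to0$ under (H).

### A.4 Proof for Theorem 4.1

The central step is the following duality.

**Lemma A.3.** *Fix the kernels. Let $P_n=Q_n+t_nh_n$, where $Q_n=\Pi P_n$, $t_n>0$ and $\|h_n\|_{\rm TV}=1$. Suppose that $Q_n\to Q$ and $h_n\to h$ in total variation, and that $\lambda\to\infty$. Define*
$$c=\sup\{hf:f\in\mathcal H,\ \operatorname{osc}(I_Qf)\le1\}.$$
*Then $0<c\le1$ and $\liminf S_\lambda(P_n)/t_n\ge c$. If $t_n\to0$, then also $\limsup\tau(P_n)/t_n\le c$.*

*Proof.* The limit $Q$ is a product distribution. The measure $h$ has norm one and zero marginals. Thus $hf=h(I_Qf)$, which gives $c\le1$. Since $\|h\|_{\mathbf k}>0$, we have $c>0$.

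**Step 1 (Bounding the statistic).** Fix $f$ with $hf>0$ and $\operatorname{osc}(I_Qf)\le1$. Then
$$\frac{S_\lambda(P_n)}{t_n}\ge\frac{h_nf}{\operatorname{osc}(I_{Q_n}f)+\|f\|_{\mathcal H}/\lambda}.$$
The numerator tends to $hf$, and by (A.2) the denominator has limit at most one. Taking the supremum over $f$ proves the lower limit.

**Step 2 (Decomposing the direction).** On the subspace $I_Q\mathcal H$ of $C_b(\mathbb R^p)$, we have $|hg|\le c\operatorname{osc}(g)$. By the Hahn–Banach theorem, this functional extends to a linear functional $J$ on $C_b(\mathbb R^p)$ with $|Jg|\le c\operatorname{osc}(g)$.

By the Riesz theorem, $J$ is represented on $C_0(\mathbb R^p)$ by a finite signed measure $\mu$. Testing on functions with values in $[0,1]$ shows that $\|\mu\|_{\rm TV}\le c$. Likewise, on the functions $x\mapsto g(x^j)$ with $g\in C_0(\mathbb R^{p_j})$, it is represented by a finite signed measure $\nu_j$.

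For $f\in\mathcal H$, we have $f\in C_0(\mathbb R^p)$ and $f_{j,Q}\in C_0(\mathbb R^{p_j})$. Therefore
$$hf=J(I_Qf)=\mu f-\sum_j(\nu_j\otimes Q^{-j})f.$$
Since $\mathcal H$ separates finite signed measures, $\mu=h+\sum_j\nu_j\otimes Q^{-j}$.

**Step 3 (Constructing a nearby null).** Suppose that $t_n\to0$, and put $V_n=\otimes_j(Q_n^j-t_n\nu_j)$. Expanding the product gives $P_n-V_n=t_n\mu+o(t_n)$ in total variation. It remains to turn $V_n$ into a product probability measure.

Let $W_n=\otimes_j(Q_n^j-t_n\nu_j)^+$, with total mass $w_n\to1$. The negative part of each factor of $V_n$ has mass $O(t_n)$. The measure $V_n^+$ is the sum of the products containing an even number of these negative parts. Hence $\|V_n^+-W_n\|_{\rm TV}=O(t_n^2)$.

Since $P_n\ge0$, we have $(P_n-V_n^+)^\pm\le(P_n-V_n)^\pm$. Normalizing $W_n$ does not increase its distance from $P_n$ either. Indeed, $(P_n-W_n/w_n)^+\le(P_n-W_n)^+$ if $w_n\le1$, and the same holds for the negative parts if $w_n\ge1$. Thus
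$$\tau(P_n)\le\|P_n-W_n/w_n\|_{\rm TV}\le\|P_n-V_n\|_{\rm TV}+O(t_n^2)\le ct_n+o(t_n).\qquad∎$$

**Proof of part (i).** By Theorems 2.1 and 3.1,
$$\mathbb E_P\phi^\star\le\pi_n(P)\le G_{n\tau(P)}(\alpha)+o(1)$$
uniformly in $P$. By Theorem 3.1(iii), it suffices to show that $G_{n\tau(P_n)}(\alpha)-G_{nS_\lambda(P_n)}(\alpha)\le o(1)$ for every sequence $P_n$ in a regular class.

Every subsequence has a further subsequence on which Lemma A.3 applies and $n\xi t_n\to a\in[0,\infty]$. If $a=\infty$, then $n\xi S_\lambda(P_n)\to\infty$, so $G_{nS_\lambda(P_n)}(\alpha)\to1$. If $a<\infty$, then $t_n\to0$, and the difference is at most
$$n\xi\{\tau(P_n)-S_\lambda(P_n)\}_+=n\xi t_n\cdot o(1)=o(1).\qquad∎$$

**Proof of part (ii).** Pass to a subsequence with $\sqrt n\,\xi\ge c_0>0$. Let $Q$ be uniform on $[0,1]^p$, and let $r_m:\mathbb R\to\{-1,1\}$, $m\ge1$, be the periodic Rademacher functions. The functions $h_m(x)=r_m(x^1_1)r_m(x^2_1)$ are orthonormal in $L_2(Q)$. Choose $a$ so large that
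$$(6+12/c_0)/a\le\min(\alpha,\eta/2).$$
For $n\ge a^2$, the distribution $P_{m,n}=(1+ah_m/\sqrt n)Q$ lies on the segment of $(1+h_m)Q$.

We first bound the envelope from below. The empirical covariance of $r_m(X_1^1)$ and $r_m(X_1^2)$ has sensitivity at most $6/n$. Under any distribution, its mean absolute error is at most $3/\sqrt n$. Adding Laplace noise of scale $\Delta/\xi$ to a statistic of sensitivity $\Delta$ is $(\epsilon,\delta)$-DP (Holohan et al., 2015). Add this noise with $\Delta=6/n$, and reject when the result exceeds $a/(2\sqrt n)$.

The population covariance is zero on $\mathcal P_0$ and $a/\sqrt n$ at $P_{m,n}$. By Markov's inequality, both error probabilities are at most $(6+12/c_0)/a$. Hence $\pi_n(P_{m,n})\ge1-\eta/2$.

Next, let $L_m$ be the likelihood ratio of $P_{m,n}^{\otimes n}$ to $Q^{\otimes n}$. The variables $L_m-1$ are orthogonal under $Q^{\otimes n}$, with variance $(1+a^2/n)^n-1\le e^{a^2}$. Bessel's inequality gives
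$$\sum_m(\mathbb E_{P_{m,n}}\phi_n-\mathbb E_Q\phi_n)^2\le e^{a^2}.$$
Thus some $m\le\lceil4e^{a^2}/\eta^2\rceil$ satisfies $\mathbb E_{P_{m,n}}\phi_n\le\alpha+\eta/2$. One value of $m$ does so for infinitely many $n$, and its segment proves the claim. ∎

### A.5 Proof for Theorem 4.2

**Step 1 (The largest influence).** We show that
$$\operatorname{osc}(I_Pf)\le c_d\|f\|_{\mathcal H}\qquad\text{for all }P\text{ and }f\in\mathcal H.\tag{A.4}$$
For $x,y,z\in\mathbb R^p$, let $z^{j\leftarrow x}$ denote $z$ with its $j$th block replaced by $x^j$. Put
$$v_0=\mathbf k(x,\cdot)-\mathbf k(y,\cdot),\qquad v_j=\mathbf k(z^{j\leftarrow x},\cdot)-\mathbf k(z^{j\leftarrow y},\cdot),\qquad v(x,y,z)=v_0-\sum_{j=1}^dv_j.$$
Then $I_Pf(x)-I_Pf(y)=\int\langle f,v(x,y,z)\rangle\,d\Pi P(z)$. It suffices to prove $\|v\|_{\mathcal H}\le c_d$.

Write $a_j=k^j(x^j,z^j)$, $b_j=k^j(y^j,z^j)$ and $e_j=k^j(x^j,y^j)$. Expanding the square gives
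$$\|v\|_{\mathcal H}^2=2-2\prod_je_j+\sum_j2(1-e_j)\Big(1-\prod_{l\ne j}a_l-\prod_{l\ne j}b_l\Big)+\sum_{j\ne l}(a_j-b_j)(a_l-b_l).\tag{A.5}$$
The right side is affine in each of its $3d$ variables, so its maximum over $[0,1]^{3d}$ occurs at a vertex.

At a vertex, let $m$ count the indices with $(a_j,b_j)=(0,1)$, and let $m'$ count those with $(a_j,b_j)=(1,0)$. By symmetry, assume $m'\le m$. The last sum equals $(m-m')^2-m-m'$, which is at most $m(m-1)$. The $j$th term of the middle sum is at most two, and is nonpositive if $b_l=1$ for all $l\ne j$. Hence (A.5) is at most
$$\begin{cases}2+d(d-1),&m=d,\\ 2+2(d-1)+(d-1)(d-2),&m=d-1,\\ 2+2d+(d-2)(d-3),&m\le d-2.\end{cases}$$
The first two values equal $d^2-d+2$. The third equals six for $d=2$ and is at most $d^2-d+2$ for $d\ge3$. This proves (A.4).

**Step 2 (Upper bound).** By (A.4), $S_\lambda(P)\ge D(P)/(c_d+1/\lambda)$. Fix a small $\eta>0$. For large $n$, the condition $D(P)\ge(1+2\eta)c_d\ell/n$ implies $nS_\lambda(P)\ge(1+\eta)\ell$. Lemma A.2(b) then bounds the minimum separation of $\phi^\star$ by $(1+2\eta)c_d\ell/n$.

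**Step 3 (Lower bound).** If $y=z$ and every block of $x$ tends to infinity, (A.5) tends to $d^2-d+2$. If $d=2$ and $x,y,z$ separate from each other in both blocks, it tends to six. We can therefore fix $x,y,z$ with $\|v(x,y,z)\|_{\mathcal H}>c_d-\eta$.

Take $Q=\otimes_j\{(1-w)\delta_{z^j}+w\delta_{y^j}\}$, where $\delta_\cdot$ denotes a point mass. For a small fixed $w>0$,
$$\Big\|\int v(x,y,z')\,dQ(z')\Big\|_{\mathcal H}>c_d-\eta.$$
For $0\le t\le w^d$, the measure $P_t=Q+t(\delta_x-\delta_y)$ is a probability distribution with $\tau(P_t)\le t$. The embedding of $\Gamma(P_t)$ is a polynomial in $t$. By (3.1), it equals $t\int v(x,y,z')\,dQ(z')+O(t^2)$. Hence $D(P_t)\ge(c_d-\eta)t$ for small $t$.

Choose $t=(1-\eta)\ell/n$, which tends to zero. Lemma A.2(a) gives $\rho^*_{\rm dHSIC}\ge(c_d-\eta)(1-\eta)\ell/n$ for large $n$. Let $\eta\to0$ in both bounds. ∎

### A.6 Proof for Proposition 4.1

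If $\alpha(B+1)<1$, dpdHSIC never rejects. Otherwise, replace every permuted statistic by zero. These statistics are nonnegative, so this can only enlarge the rejection event.

After rescaling, the modified test rejects when $t+Z_0>q$. Here $t=nD(\widehat P)/(4d)$, the variables $Z_0,\dots,Z_B$ are independent with law $F$, and $q$ is an order statistic of $Z_1,\dots,Z_B$. By exchangeability, $\mathbb EF(-q)=\mathbb P(Z_0>q)\le\alpha$. Given the data, the rejection probability is
$$\mathbb E\,G_t(F(-q))\le G_t(\alpha),$$
by concavity. The Lipschitz property and (A.3) allow us to replace $D(\widehat P)$ by $D(P)$ at an expected cost of at most $\sqrt n\,\epsilon$.

Integrating (3.1) from $Q\in\mathcal P_0$ to $P$ and using (A.4) gives $D(P)\le c_d\|P-Q\|_{\rm TV}$. Taking the infimum over $Q$ proves the second inequality.

Finally, consider the segments of $(1+h_m)Q$ from the proof of Theorem 4.1(ii). The triangle inequality gives $\|\Gamma(P)\|_{\rm TV}\le(d+1)\tau(P)$. Since $\|h_mQ\|_{\rm TV}=1/2$, on the $m$th segment we have $D(P)\le2(d+1)\|h_mQ\|_{\mathbf k}\,\tau(P)$. Bessel's inequality gives $\sum_m\|h_mQ\|_{\mathbf k}^2\le\int\mathbf k(x,x)\,dQ(x)=1$, so the coefficient tends to zero. ∎

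### A.7 Proof for Theorem 4.3

The upper bound requires a version of (4.1) in which the total variation is witnessed by a function of bounded kernel norm. Let $\mathcal H_1$ be the space of the kernel $\exp(-\|x-x'\|^2/2)$. Its squared norm is a constant multiple of $\int|\widehat f(w)|^2e^{\|w\|^2/2}\,dw$.

**Lemma A.4.** *For each $\eta>0$ there is $C=C(\eta,s,p)$ with the following property. If $g\in L_1\cap L_2$ satisfies $|g|_s\le1$ and $\|g\|_2\ge(1+\eta)C_{s,p}$, then some $f\in\mathcal H_1$ satisfies*
$$\|f\|_{\mathcal H_1}\le C,\qquad\operatorname{osc}(f)\le1,\qquad\int fg\ge1+\eta.$$

*Proof.* Multiplying $g$ by a factor in $(0,1]$, we may assume $\|g\|_2=(1+\eta)C_{s,p}$. Let $\varphi$ be an even probability density whose Fourier transform is supported in the unit ball, such as a product of Fejér kernels. Put $\varphi_r=r^{-p}\varphi(\cdot/r)$.

There is a function $\omega(r)$, independent of $g$ and tending to zero with $r$, such that
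$$\|g-\varphi_r*\varphi_r*g\|_2\le\omega(r).$$
Indeed, $\widehat\varphi(rw)\to1$ uniformly on $\|w\|\le r^{-1/2}$, and the remaining frequencies of $g$ have $L_2$ norm at most $r^{s/2}$.

Let $v=\varphi_r*g$. For $u>0$, put
$$v_1=v\,\mathbf 1\{|v|>u\},\qquad v_2=v-v_1,\qquad f_\pm=\pm\min(1,v^\pm/u).$$
Then
$$\int f_\pm v=\int v_1^\pm+u^{-1}\int(v_2^\pm)^2.\tag{A.6}$$
Suppose that both values in (A.6) are below $1+\eta$. Then $\|v_1\|_{\rm TV}\le1+\eta$ and $\|v_2\|_2\le b$, where $b=\sqrt{2u(1+\eta)}$. The function
$$g_1=\varphi_r*v_1=\varphi_r*\varphi_r*g-\varphi_r*v_2$$
satisfies $\|g_1\|_{\rm TV}\le1+\eta$ and $|g_1|_s\le1+r^{-s}b$. Applying (4.1) to $g_1$ gives
$$(1+\eta)C_{s,p}-\omega(r)-b\le C_{s,p}(1+\eta)^{2s/(2s+p)}(1+r^{-s}b)^{p/(2s+p)}.$$
Since $2s/(2s+p)<1$, this is false if first $r$ and then $u$ are chosen small enough. These choices depend only on $\eta,s,p$.

Thus one value in (A.6) is at least $1+\eta$. With the corresponding sign, set $f=\varphi_r*f_\pm$. Then $\operatorname{osc}(f)\le1$ and $\int fg=\int f_\pm v\ge1+\eta$. Moreover, $\|f\|_2\le\|g\|_2/u$, and $\widehat f$ is supported in the ball of radius $1/r$. These two facts bound $\|f\|_{\mathcal H_1}$. ∎

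With $\sigma$ as in the theorem, we have $\sigma\to0$, and the claim is that $\rho^*_{L_2}\sim C_{s,p}R\sigma^s$. Fix $\eta\in(0,1)$.

**Step 1 (Upper bound).** Let $P$ be an alternative with $\|\psi\|_2\ge(1+\eta)C_{s,p}R\sigma^s$. The function $g(x)=(n/\ell)\sigma^p\psi(\sigma x)$ satisfies
$$|g|_s=|\psi|_s/R\le1,\qquad\|g\|_2=\|\psi\|_2/(R\sigma^s).$$
Take $f$ from Lemma A.4, and put $\widetilde f=f(\cdot/\sigma)$. Then $\|\widetilde f\|_{\mathcal H}\le C$, $\operatorname{osc}(\widetilde f)\le1$ and $\Gamma(P)\widetilde f\ge(1+\eta)\ell/n$.

The bounds on the marginals give $\|P^l\|_{k^l}^2\le M(2\pi\sigma^2)^{p_l/2}$. Hence
$$\|\widetilde f_{j,P}\|_\infty\le C\prod_{l\ne j}\|P^l\|_{k^l}\to0$$
uniformly in $P$. The denominator in (3.2) at $\widetilde f$ is therefore at most $1+o(1)$. For large $n$, all these alternatives satisfy $nS_\lambda(P)\ge(1+\eta/2)\ell$. By Lemma A.2(b), the test $\phi^\star$ detects each of them with probability above $1-\beta$.

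**Step 2 (A near-extremal perturbation).** There is $g\in C_c^\infty(\mathbb R^p)$ with
$$\int g=0,\qquad\|g\|_{\rm TV}=|g|_s=1-\eta,\qquad\|g\|_2\ge(1-\eta)^2C_{s,p}.$$
To obtain it, start from a near-extremal function for (4.1). Mollification and a smooth cutoff approximate it in both $L_1$ and $H^s$, so we may take it in $C_c^\infty$.

Next subtract $(\int g)r^{-p}\chi(\cdot/r)$, where $\chi\in C_c^\infty$ is a probability density. As $r\to\infty$, this changes $\|g\|_2$ and $|g|_s$ by $o(1)$. It makes the integral zero and does not increase $\|g\|_{\rm TV}=(\|g\|_1+|\int g|)/2$. Finally, a scalar multiplication and a dilation give the stated normalization while preserving the ratio in (4.1).

**Step 3 (Lower bound).** Put $g_n=R\sigma^{s-p/2}g(\cdot/\sigma)$. Then
$$\|g_n\|_{\rm TV}=(1-\eta)\ell/n,\qquad|g_n|_s=(1-\eta)R,\qquad\|g_n\|_2\ge(1-\eta)^2C_{s,p}R\sigma^s.$$
Since $s>p/2$, we also have $\|g_n\|_\infty\to0$. Let $q=\otimes_jq_j$ be a fixed centered Gaussian density, with variance so large that $q$ and every $q_j$ are bounded by $M/2$. For large $n$, the function $q+g_n$ is the density of a distribution $P_n$ with $n\tau(P_n)\le(1-\eta)\ell$.

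The marginal densities of $P_n$ are $q_j+g_{n,j}$, where $g_{n,j}=R\sigma^{s+p/2-p_j}\bar g_j(\cdot/\sigma)$ and $\bar g_j$ is the $j$th marginal of $g$. Because $p_j<p$,
$$\|g_{n,j}\|_\infty=o(1),\qquad\|g_{n,j}\|_2=o(\sigma^s),\qquad|g_{n,j}|_s=o(1).$$
All the bounds involving $M$ therefore hold for large $n$.

The difference $g_n-\psi=\prod_j(q_j+g_{n,j})-q$ is a finite sum of tensor products, each containing a factor $g_{n,j}$. Its $L_2$ norm is thus $o(\sigma^s)$. Its $H^s$ norm is $o(1)$, since $1+\|w\|^2\le\prod_j(1+\|w^j\|^2)$ bounds the $H^s$ norm of a tensor product by the product of the $H^s$ norms.

For large $n$, it follows that $|\psi|_s\le R$ and $\|\psi\|_2\ge(1-\eta)^3C_{s,p}R\sigma^s$. By Lemma A.2(a), every valid private test has type II error above $\beta$ at $P_n$. Hence $\rho^*_{L_2}\ge(1-\eta)^3C_{s,p}R\sigma^s$. Letting $\eta\to0$ in the two bounds completes the proof. ∎
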